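\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propos}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Skiba points, viscous layers and the Eyring--Kramers Law\\ for optimally controlled diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
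\maketitle

\begin{abstract}
Koutsimpela and Loulakis proved an Arrhenius law for one-dimensional optimally controlled diffusions. We determine the mean transition time up to a factor $1+o(1)$, for strictly convex Hamiltonians and under local gradient bounds and a confinement condition. On the line, for a $C^3$ Hamiltonian, we treat every double well with finitely many critical points, degenerate or not; this includes the bistable shallow lake with a $C^3$ recycling rate. In any dimension we treat smooth problems with two linearly stable steady states, separated by a smooth Skiba hypersurface up to which the noiseless value function is smooth. The optimal drift need not be a gradient.
\end{abstract}

\section{Introduction}

Phosphorus that enters a shallow lake is partly lost and partly returned to the water by the sediment. A standard model for its concentration is
\begin{equation}\label{lake}
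dx(t)=\big(u(t)-bx(t)+r(x(t))\big)dt+\sigma x(t)\,dW_t ,
\end{equation}
where $u>0$ is the loading, $b>0$ is the loss rate and $r$ is a sigmoid recycling rate, such as $x^2/(1+x^2)$. Loading is profitable and pollution is costly, so the manager of the lake solves
\begin{equation}\label{lakeV}
V_\sigma(x)=\sup_u\EE_x\int_0^\infty e^{-\rho t}\big(\ln u(t)-cx^2(t)\big)dt,\qquad \rho,c>0 .
\end{equation}
See \cite{MXZ} for the economics and \cite{KLS,KL1} for the analysis of $V_\sigma$.

For suitable parameters the noiseless optimal dynamics has two stable steady states $x_-<x_+$, separated by a threshold $x_*$ \cite{Wa}. The threshold may be a repeller. It may also be a Skiba point, where two policies are optimal and the drift jumps. Noise causes rare transitions between the steady states. Koutsimpela and Loulakis \cite[Theorem 4]{KL2} studied these for one-dimensional control problems with noise $\sqrt{2\eps}\,dW$. The optimal drift is then $-F_\eps'$, for a potential which depends on $\eps$ through the Hamilton--Jacobi--Bellman (HJB) equation. They showed that $F_\eps\to F_0$ and that the passage time $\tau$ from $x_+$ to $x_-$ obeys
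\begin{equation}\label{arr}
\eps\log\EE_{x_+}\tau\longrightarrow F_0(x_*)-F_0(x_+).
\end{equation}

This leaves a factor $e^{o(1/\eps)}$ undetermined. When the drift does not depend on the noise, that factor is given by the Eyring--Kramers law. Kramers \cite{Kr} considered both smooth and edge-shaped barriers, and the reversible case in several dimensions is proved in \cite{BEGK}. For non-gradient drifts the formula was derived formally in \cite{BR}. It has been proved for exit through a non-characteristic boundary in \cite{LMN} and for passage over a saddle in \cite{Ne}, in both cases for a fixed smooth drift with a smooth orthogonal decomposition; see also the earlier work of Day \cite{D83,D87}.

These results do not apply to the optimally controlled process. A change of order $\eps$ in the drift alters the prefactor. Moreover, at a Skiba point the drift varies by a quantity of order one across a layer of width $\eps$, and both the shape and the position of this layer matter. Expansions of the value function are classical in regions where the noiseless solution is regular \cite{Fl,FS}. In the presence of a Skiba point they were derived formally by Grass, Kiseleva and Wagener \cite{GKW}.

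In this paper we replace \eqref{arr} by an asymptotic equivalent of $\EE\tau$, and we go beyond dimension one. Throughout, the Hamiltonian is strictly convex, the gradients of the value functions are locally bounded and the drift is confining.
\begin{itemize}
\item Theorem \ref{T1} treats double wells on the line, for both kinds of threshold and with no nondegeneracy condition. Compared with \cite{KL2}, it requires a $C^3$ rather than $C^2$ Hamiltonian and finitely many critical points. The regularity of $F_0$ that it needs is proved rather than assumed.
\item Theorem \ref{T2} applies this to the bistable lake with $r\in C^3$. The condition $r(x)<bx$, which is used in \cite{KL2} and excludes irreversible lakes, is removed.
\item Theorem \ref{T3} gives the sharp law in any dimension, without reversibility. Here we assume smooth data, two linearly stable steady states, and a smooth Skiba hypersurface between them up to which the noiseless value function is smooth.
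\end{itemize}
The outer expansion and the semiconvexity estimate follow \cite{FS,KL2}. Locating a viscous profile by a mass condition is familiar from conservation laws \cite{GX}. Levelling estimates, and the comparison of a density with its WKB approximation through the reversed process, go back at least to \cite{D83,D87}.

\section{The general setting and the main results}

\subsection{The control problem}

Let $W$ be a Brownian motion in $\RR^d$ and let $V_\eps(x)$ be the supremum, over adapted controls with values in a set $U$, of
\[
\EE_x\int_0^\infty e^{-\rho t}G(X_t,u_t)\,dt,\qquad dX_t=\big(f(X_t,u_t)+\eps k(X_t)\big)dt+\sqrt{2\eps}\,dW_t .
\]
Here $\rho>0$, and the smooth field $k$ allows for an It\^o correction. Put $H(x,p)=\sup_{u}\{f(x,u)\cdot p+G(x,u)\}$ and $\cA=\Delta+k\cdot\nabla$.

\begin{asm}\label{A1}
\begin{enumerate}[(i)]
\item $H\in C^3(\RR^d\times\mathcal P)$ for an open convex set $\mathcal P$, and $H_{pp}$ is positive definite.
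\item For small $\eps>0$, $V_\eps$ is a classical solution of
\begin{equation}\label{hjb}
\cN[V_\eps]:=\eps\cA V_\eps+H(x,\nabla V_\eps)-\rho V_\eps=0,
\end{equation}
and a feedback attaining the supremum in $H$ is optimal.
\item On each compact set, $\nabla V_\eps$ stays in a compact subset of $\mathcal P$ independent of $\eps$, and $V_\eps$ converges uniformly to a function $V_0$.
\end{enumerate}
\end{asm}

The limit $V_0$ is a locally Lipschitz viscosity solution of $\rho V_0-H(x,\nabla V_0)=0$. From now on $X$ is the optimal process. Its generator and its limiting drift are
\[
\cL=\eps\Delta+\mu_\eps\cdot\nabla,\qquad \mu_\eps=H_p(x,\nabla V_\eps)+\eps k,\qquad \mu=H_p(x,\nabla V_0).
\]
Write $\phi_t$ for the flow of $\mu$. The first correction to the value function will be
\begin{equation}\label{V1}
V_1(x)=\int_0^\infty e^{-\rho t}\,\cA V_0(\phi_t(x))\,dt .
\end{equation}

Suppose that near a point $y$ the function $V_0$ is $C^1$ up to a hypersurface through $y$ from either side, with gradients $p^+\ne p^-$ at $y$. We then call $y$ a \emph{Skiba point}. If $n$ is the unit normal pointing to the $+$ side, then $p^+-p^-=jn$ for some $j\neq0$. The function
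\[
\Gamma(q)=\rho V_0(y)-H(y,p^+-qjn),\qquad 0\le q\le1,
\]
is strictly concave and vanishes at $0$ and $1$, so it is positive in between. Hence $j>0$, since otherwise the intermediate slopes would violate the subsolution inequality. The one-sided drifts therefore point away from the hypersurface:
\begin{equation}\label{away}
\beta(y):=\mu^+\cdot n=\Gamma'(0)/j>0,\qquad \mu^-\cdot n=\Gamma'(1)/j<0 .
\end{equation}
With $V_1^\pm$ the one-sided limits of $V_1$ at $y$, we define the \emph{crossing coefficient}
\begin{equation}\label{Theta}
\Theta(y)=\exp\left\{\frac{\beta}{j}\big(V_1^--V_1^+\big)+\int_0^1\Big(\frac{\Gamma'(0)(1-q)}{\Gamma(q)}-\frac1q\Big)dq\right\}.
\end{equation}

\subsection{The Eyring--Kramers law on the line}

Let $d=1$ and $n=1$. Given $x_-<x_*<x_+$, set $F_\eps(x)=\int_x^{x_+}\mu_\eps$ and $F_0(x)=\int_x^{x_+}\mu$.

\begin{asm}\label{A2}
$F_0$ decreases on $(-\infty,x_-]$ and $[x_*,x_+]$, increases on $[x_-,x_*]$ and $[x_+,\infty)$, and has finitely many critical points. There are $a,q>0$ and $C$, independent of $\eps$, such that $F_\eps(x)\ge a|x|^q-C$ for $x\ge x_+$.
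\end{asm}

\begin{lemma}\label{reg}
Under Assumptions \ref{A1} and \ref{A2}, $V_0$ is $C^1$ off $x_*$ and $C^2$ off a finite set $\cS$. This set consists of $x_*$ and possibly some zeros of $\mu$ other than $x_\pm$. At its points $V_0'$ and $V_0''$ have finite one-sided limits. Either $x_*$ is a Skiba point, or $V_0$ is $C^1$ at $x_*$ and the numbers $\lambda_\pm=\mu'(x_*\pm)\ge0$ are equal or have sum $\rho$.
\end{lemma}

It follows that $V_1$ is locally bounded, is continuous off $\cS$ and has one-sided limits at $x_*$. With $\kappa(x)=H_{pp}(x,V_0'(x))$, put
\begin{equation}\label{J}
J=(\kappa V_1)(x_+)-(\kappa V_1)(x_*+)+\int_{x_*}^{x_+}(k-\kappa'V_1)\,dx,\qquad
Z_\eps=\int_{x_*}^\infty e^{-F_0/\eps}dx .
\end{equation}
The symbol $\sim$ means that the ratio of the two sides tends to one.

\begin{thm}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\tau$ be the hitting time of $x_-$.
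\begin{enumerate}[(i)]
\item If $x_*$ is a Skiba point, then as $\eps\to0$
\[
\EE_{x_+}\tau\sim\frac{e^J}{\beta(x_*)\Theta(x_*)}\,Z_\eps\,e^{F_0(x_*)/\eps}.
\]
\item Otherwise
\[
\EE_{x_+}\tau\sim\frac{e^JZ_\eps}{\eps}\int_{x_-}^{x_+}\exp\Big\{\frac{F_0(z)}{\eps}-\omega\Big(\frac{z-x_*}{\sqrt\eps}\Big)\Big\}dz,
\]
where $\omega$ is the unique $C^1$ function, bounded together with its derivative, such that
\begin{equation}\label{omega}
\omega''+\lambda_\pm\xi\,\omega'+\tfrac12(\omega')^2-\rho\,\omega=\lambda_+-\lambda_\pm\qquad\text{for }\pm\xi>0 .
\end{equation}
In particular $\omega=0$ if $\lambda_+=\lambda_-$.
\end{enumerate}
\end{thm}

If $F_0''(x_+)>0$, then $Z_\eps\sim\sqrt{2\pi\eps/F_0''(x_+)}$ and the prefactor in (i) has order $\sqrt\eps$. The fixed edge-shaped potential $F_0$ would give the same order, but with $1/\beta+1/|\mu(x_*-)|$ in place of $e^J/(\beta\Theta)$. If in addition $\lambda_+=\lambda_->0$, then (ii) is the classical Eyring--Kramers formula multiplied by $e^J$.

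For the lake we take $r$ as in \cite{KL1,KL2}, with more smoothness. Thus $r\in C^1[0,\infty)\cap C^3(0,\infty)$ is nondecreasing and bounded, $r(0)=0$, and $r(x)<(b+\rho)x$ for small $x>0$. As $x\to\infty$, $r'(x)\to0$ and $x(r(\infty)-r(x))$ has a finite limit. Let $u^*$ be the noiseless optimal feedback and $g_0(x)=u^*(x)-bx+r(x)$.

\begin{thm}\label{T2}
Suppose that $g_0$, where defined, is positive on $(0,x_-)\cup(x_*,x_+)$ and negative on $(x_-,x_*)\cup(x_+,\infty)$. Then Theorem \ref{T1} applies to the logarithm of the optimally controlled lake, with $\eps=\sigma^2/2$ and $k=-1$. In particular, if $x_*$ is a Skiba point and $g_0'(x_+)<0$, then
\[
\EE_{x_+}\tau\sim\frac{e^J}{\beta\Theta}\sqrt{\frac{\pi}{|g_0'(x_+)|}}\;\sigma\,\exp\Big\{\frac2{\sigma^2}\int_{x_*}^{x_+}\frac{g_0(x)}{x^2}dx\Big\}.
\]
Here $J$ and $\Theta$ are computed in the variable $\ln x$, $\beta=g_0(x_*+)/x_*$, and $\Gamma(q)=\ln(1+(\nu-1)q)-q\ln\nu$ with $\nu=u^*(x_*+)/u^*(x_*-)$.
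\end{thm}

\subsection{The Eyring--Kramers law in several dimensions}

\begin{asm}\label{A3}
\begin{enumerate}[(i)]
\item $H$ is $C^\infty$. The space $\RR^d$ is the disjoint union of two open sets $D_\pm$ and their common boundary $\Sigma$, which is a smooth hypersurface. The function $V_0$ is $C^\infty$ on each $\overline{D_\pm}$, and every point of $\Sigma$ is a Skiba point.
\item All orbits of $\mu$ in $D_\pm$ converge to a linearly stable zero $x_\pm\in D_\pm$.
\item There are $c_0,M_0>0$ such that $x\cdot\mu$ and, for small $\eps$, $x\cdot\mu_\eps$ are at most $-c_0|x|$ when $|x|\ge M_0$.
\end{enumerate}
\end{asm}

By (ii), the derivatives of $\phi_t$ are bounded in $t$, locally uniformly on $\overline{D_\pm}$. Hence $V_1$ and $\mu_1=k+H_{pp}(x,\nabla V_0)\nabla V_1$ are smooth on $\overline{D_\pm}$. Extend $\mu$ and $\mu_1$ from $\overline{D_+}$ to smooth fields $\bar\mu,\bar\mu_1$ on $\RR^d$, with $x\cdot\bar\mu\le-c_0|x|/2$ for large $|x|$. Any such extensions will do. The quasipotential \cite{FW} is
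\[
Q(x)=\inf\Big\{\frac14\int_0^{t}|\dot z-\bar\mu(z)|^2:\ t>0,\ z(0)=x_+,\ z(t)=x\Big\}.
\]
Let $Q_*=\inf_\Sigma Q$ and $\Sigma_*=\{y\in\Sigma:Q(y)=Q_*\}$.

\begin{lemma}\label{Qreg}
Under Assumptions \ref{A1} and \ref{A3}, the set $\{Q\le Q_*\}$ is a compact subset of $\overline{D_+}$ and $\Sigma_*\neq\emptyset$. There is an open set $\cO_*\supset\Sigma_*\cup\{x_+\}$ on which $Q$ is smooth, and in which the orbits $\hat\phi_t$ of $\hat\mu=-\bar\mu-2\nabla Q$ remain and converge to $x_+$. Moreover $\nabla^2Q(x_+)>0$, $x_+$ is linearly stable for $\hat\mu$, and $\nabla Q=-\beta n$ on $\Sigma_*$. The function
\begin{equation}\label{R}
R(x)=\exp\Big\{-\int_0^\infty\big(\dv\bar\mu+\Delta Q-\bar\mu_1\cdot\nabla Q\big)(\hat\phi_t(x))\,dt\Big\}
\end{equation}
is smooth and positive on $\cO_*$, with $R(x_+)=1$.
\end{lemma}

\begin{thm}\label{T3}
Let Assumptions \ref{A1} and \ref{A3} hold, and let $\tau$ be the hitting time of a closed ball $B\subset D_-$ centred at $x_-$. If $\Sigma_0$ is a sufficiently small neighbourhood of $\Sigma_*$ in $\Sigma$, then, locally uniformly in $x\in D_+$,
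\begin{equation}\label{main}
\frac1{\EE_x\tau}\sim\frac{\sqrt{\det\nabla^2Q(x_+)}}{(2\pi\eps)^{d/2}}\int_{\Sigma_0}\beta\,\Theta\,R\,e^{-Q/\eps}\,dS .
\end{equation}
In particular, if $\Sigma_*=\{y\}$ and the Hessian $\nabla^2_\Sigma Q(y)$ of $Q|_\Sigma$ is nondegenerate, then
\[
\EE_x\tau\sim\frac{\sqrt{2\pi\eps}}{\beta(y)\Theta(y)R(y)}\sqrt{\frac{\det\nabla_\Sigma^2Q(y)}{\det\nabla^2Q(x_+)}}\;e^{Q_*/\eps}.
\]
\end{thm}

The term $\dv\bar\mu+\Delta Q$ in \eqref{R} is the non-Gibbsian correction of \cite{BR}. The response of the optimal policy to the noise enters through $\bar\mu_1$ and $\Theta$.

\begin{rmk}
Examples with non-gradient drift are easy to build. Let $g$ be smooth and Lipschitz, with $g_1=\rho x_1$ for small $|x_1|$ and $x\cdot g\le-2|x|$ for large $|x|$. Take $|u|\le1$, $k=0$, $f=g+u$ and $G=\sqrt{1-|u|^2}-\sqrt2+(\rho x_1-g_1)\sgn x_1$. Then $V_0=|x_1|$, $\Sigma=\{x_1=0\}$ and $\mu=g\pm e_1/\sqrt2$. Assumption \ref{A3} holds as soon as these two fields satisfy (ii).
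\end{rmk}

Section 3 describes the layer at a Skiba point. Section 4 proves Lemma \ref{reg} and Theorems \ref{T1} and \ref{T2}, and Section 5 proves Lemma \ref{Qreg} and Theorem \ref{T3}. Except in the model of the lake, $c$ and $C$ denote positive constants which may depend on a fixed compact set, but not on the small parameter $\eps$. We use the interior elliptic estimates of \cite{GT} freely.

\section{Framework}

In this section Assumption \ref{A1} holds, together with Assumption \ref{A2} or \ref{A3}. In the first case we use Lemma \ref{reg}, whose proof is independent of this section, and $\Sigma$ is $\{x_*\}$ if $x_*$ is a Skiba point and empty otherwise. Let $s$ be a smooth function which equals the signed distance near $\Sigma$, is positive on the $+$ side and negative on the $-$ side. We write
\[
w_\eps=(V_\eps-V_0)/\eps,\qquad e_\gamma=e^{-\gamma|s|/\eps}.
\]

To localise comparison arguments, take $M$ large and set $\Omega=\{|x|<M+1\}$ and $\zeta=t^5$, where $t=(|x|-M)_+$. On $\Omega$ we have $\mu\cdot\nabla\zeta\le-ct^4$, $|\nabla\zeta|\le Ct^4$ and $|\cA\zeta|\le Ct^3$. By Young's inequality, for any $C_0$ and any sufficiently small fixed $\eta>0$,
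\begin{equation}\label{zeta}
\eta\,\mu\cdot\nabla\zeta+C_0\big(\eps|\cA\zeta|+\eps|\nabla\zeta|+\eta^2|\nabla\zeta|^2\big)\le C\eps^4\quad\text{in }\Omega .
\end{equation}
On $\partial\Omega$ we have $\eta\zeta=\eta$, while $V_\eps-V_0\to0$.

\begin{lemma}\label{bounded}
The functions $w_\eps$ are locally bounded, uniformly in $\eps$.
\end{lemma}

\begin{proof}
Let $\varphi=V_0-\eta\zeta-M_1\eps$. For large $M_1$, Taylor's formula and \eqref{zeta} give $\cN[\varphi]\ge0$ off $\Sigma$. A negative minimum of $V_\eps-\varphi$ over $\overline\Omega$ cannot lie on $\partial\Omega$. It cannot lie on $\Sigma$, where the normal derivative of $V_\eps-\varphi$ jumps downwards. At any other point it would give $\cN[V_\eps]>\cN[\varphi]\ge0$; where the second derivatives of $V_0$ jump, we use one-sided ones. Hence $V_\eps\ge\varphi$.

For the upper bound, extend $j$ smoothly off $\Sigma$ and put
\[
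\varphi=V_0+\eta\zeta+\frac{\eps j}{2\gamma}e_\gamma+M_1\eps ,
\]
omitting the third term if $\Sigma=\emptyset$. That term cancels the jump of $\nabla V_0$, so $\varphi\in C^1$. Near $\Sigma$, convexity and $\Gamma(1/2)>0$ give, for $\pm s>0$,
\[
H\big(x,\nabla V_0\mp\tfrac j2e_\gamma\nabla s\big)-H(x,\nabla V_0)\le e_\gamma\Big[H\big(x,\nabla V_0\mp\tfrac j2\nabla s\big)-H(x,\nabla V_0)\Big]\le-ce_\gamma .
\]
Away from $\Sigma$, $e_\gamma$ is exponentially small. With \eqref{zeta} we obtain, on each side up to $\Sigma$,
\[
\cN[\varphi]\le(-c+C\gamma+C\eta)e_\gamma+C_{\gamma,\eta}\,\eps-\rho M_1\eps .
\]
This is negative if $\gamma,\eta$ are small and $M_1$ is large. Hence $V_\eps-\varphi$ has no positive maximum. As $M$ is arbitrarily large, the lemma follows.
\end{proof}

For $y\in\Sigma$ define the profile $\Pi=\Pi_y:\RR\to(0,1)$ by
\begin{equation}\label{Pi}
j\Pi'=-\Gamma(\Pi),\qquad j\int_\RR\big(\Pi(t)-\mathbf 1_{t<0}\big)dt=V_1^--V_1^+ .
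\end{equation}
The solutions of the differential equation decrease from $1$ to $0$ at exponential rates and are translates of one another. The second condition selects one of them. With $\beta_y(t)=\Gamma'(\Pi(t))/j$ we have
\begin{equation}\label{harm}
\Pi''+\beta_y\Pi'=0 .
\end{equation}

\begin{lemma}\label{tail}
As $t\to\infty$, $\Pi(t)\sim\Theta e^{-\beta t}$ and $\Pi'(t)\sim-\beta\Theta e^{-\beta t}$, locally uniformly in $y$.
\end{lemma}

\begin{proof}
For $t>0$ the substitution $q=\Pi$ gives
\[
\int_{-\infty}^t\big(\Pi-\mathbf 1_{(-\infty,0)}\big)=t-j\int_{\Pi(t)}^1\frac{1-q}{\Gamma(q)}dq .
\]
Multiply by $\beta$, and use \eqref{Pi} and $\log\Pi(t)=-\int_{\Pi(t)}^1dq/q$. This gives $\beta t+\log\Pi(t)\to\log\Theta$. The second claim follows from the equation for $\Pi$.
\end{proof}

The next lemma identifies $\beta_y$ as the normal drift inside the layer. In view of \eqref{harm}, $\Pi$ will therefore also be the probability of leaving the layer on the $-$ side.

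\begin{lemma}\label{layer}
Let $y_\eps\to y$ in $\Sigma$, and suppose that for some $C,\gamma>0$
\begin{equation}\label{match}
\limsup_{\eps\to0}|w_\eps(y_\eps+\eps\xi)-V_1^\pm(y)|\le Ce^{-\gamma|\xi\cdot n|}\qquad\text{whenever }\pm\xi\cdot n>0 .
\end{equation}
Then $\mu_\eps(y_\eps+\eps\xi)\cdot n\to\beta_y(\xi\cdot n)$, locally uniformly in $\xi$.
\end{lemma}

\begin{proof}
The functions $\xi\mapsto(V_\eps(y_\eps+\eps\xi)-V_0(y_\eps))/\eps$ are locally bounded, and have bounded gradients and Laplacians. They are thus precompact in $C^1_{\rm loc}$. Any limit $\mathcal V$ is a classical solution of $\Delta\mathcal V+H(y,\nabla\mathcal V)=\rho V_0(y)$, and by \eqref{match} it satisfies $|\mathcal V-p^\pm\cdot\xi-V_1^\pm|\le Ce^{-\gamma|\xi\cdot n|}$ for $\pm\xi\cdot n>0$. By \eqref{Pi}, the function
\[
\mathcal V_*(\xi)=p^+\cdot\xi+V_1^++j\int_{\xi\cdot n}^\infty\Pi(t)\,dt
\]
solves the same equation and has the same asymptotes. So $\mathcal V-\mathcal V_*$ is bounded, tends to zero uniformly as $|\xi\cdot n|\to\infty$, and is harmonic for a Brownian motion with bounded drift. Such a process leaves every slab $\{|\xi\cdot n|<L\}$ almost surely. Optional stopping and $L\to\infty$ give $\mathcal V=\mathcal V_*$. Finally $H_p(y,\nabla\mathcal V_*)\cdot n=\beta_y(\xi\cdot n)$.
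\end{proof}

\section{The Eyring--Kramers Law on the line}

\subsection{Proof of Lemma \ref{reg}}

We begin with the semiconvexity argument of \cite{FS} and \cite[Lemma 2.1]{KL2}. Differentiating \eqref{hjb} twice shows that $z=V_\eps''$ satisfies $\eps z''+\mu_\eps z'+H_{pp}z^2=O(1+|z|)$ on compact sets. Let $\chi$ be a cutoff function. At a negative minimum of $\chi^2z$ we have $\chi z'=-2\chi'z$ and $\chi^2z''\ge-C|z|$. Hence $\chi^2z^2\le C(1+|z|)$ there, which bounds $\chi^2|z|$. Thus
\begin{equation}\label{semi}
V_\eps''\ge-C\quad\text{on compact sets}.
\end{equation}
So $V_0$ is locally semiconvex, $V_\eps'\to V_0'$ wherever $V_0$ is differentiable, and $F_\eps\to F_0$ locally uniformly. The limits $V_0'(x-)\le V_0'(x+)$ exist and both solve $H(x,p)=\rho V_0(x)$. If they differ, then $\mu(x-)<0<\mu(x+)$ by strict convexity, so $x=x_*$. Therefore $V_0$ is $C^1$ off $\Sigma$, and $V_\eps'\to V_0'$ locally uniformly there.

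Where $\mu\ne0$, the implicit function theorem expresses $V_0'$ as a $C^3$ function of $(x,V_0)$, so $V_0$ is $C^4$. By \eqref{away}, the same is true up to a Skiba point from either side.

Now let $x_0\notin\Sigma$ be one of the finitely many zeros of $\mu$. On a punctured neighbourhood of $x_0$,
\[
\tfrac12(\mu^2)'=\mu H_{xp}+H_{pp}(\rho V_0'-H_x).
\]
The right side is continuous at $x_0$, where $\mu^2$ has a minimum, so $\rho V_0'=H_x$ at $x_0$. Hence $(x_0,V_0'(x_0))$ is an equilibrium of the Pontryagin system $\dot x=H_p$, $\dot p=\rho p-H_x$. Orbits of $\mu$ lift to orbits of this system. On either side of $x_0$ they therefore approach $x_0$ only as $t\to+\infty$ or as $t\to-\infty$. Along such an orbit $z=V_0''$ solves
\[
\dot z=-\big(H_{pp}z^2+(2H_{xp}-\rho)z+H_{xx}\big),
\]
and the coefficients converge. As we approach $x_0$, large values of $z$ of one sign would blow up in finite time, and large values of the other sign decrease in modulus. So $z$ is bounded. Eventually it can cross a level which is not a root of the limiting quadratic in one direction only. It therefore converges, and its limit is a root.

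This proves that $V_0''(x_0\pm)$ exist. The two roots have sum $(\rho-2H_{xp})/H_{pp}$, and $\mu'=H_{xp}+H_{pp}V_0''$. So $\mu'(x_0\pm)$ are equal or have sum $\rho$. At $x_\pm$ both are nonpositive, hence equal. \qed

\subsection{Proof of Theorem \ref{T1}}

\emph{Step 1: the correction outside the layer.} Off $\cS$ we have
\begin{equation}\label{weq}
\eps\cA w_\eps+\tilde\mu_\eps w_\eps'-\rho w_\eps=-\cA V_0,\qquad \tilde\mu_\eps=\int_0^1H_p(x,V_0'+\theta\eps w_\eps')\,d\theta,
\end{equation}
and $\tilde\mu_\eps\to\mu$ locally uniformly. Let $Y$ be the diffusion with generator $\eps\cA+\tilde\mu_\eps\partial_x$, started at $z_\eps\to z\notin\cS$. The orbit $\phi_t(z)$ is bounded and does not meet $\cS$. On any interval $[0,t_0]$, $Y$ converges to it in probability. Apply It\^o's formula to $e^{-\rho t}w_\eps(Y_t)$, stopped on leaving a small neighbourhood of this piece of orbit. By Lemma \ref{bounded},
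\begin{equation}\label{FK}
w_\eps(z_\eps)=\int_0^{t_0}e^{-\rho t}\cA V_0(\phi_t(z))\,dt+O(e^{-\rho t_0})+o(1).
\end{equation}
Hence $w_\eps\to V_1$ locally uniformly off $\cS$.

By \eqref{semi} and Lemma \ref{reg}, $w_\eps''\ge-C/\eps$ off $\Sigma$. Taylor's formula in both directions gives, for every $\theta>0$,
\[
\sqrt\eps\,|w_\eps'(x)|\le\theta^{-1}\osc_{[x-\theta\sqrt\eps,\,x+\theta\sqrt\eps]}w_\eps+C\theta .
\]
Thus $\sqrt\eps\,w_\eps'$ is locally bounded off $\Sigma$ and tends to zero locally uniformly off $\cS$. Since $(\mu_\eps-\mu)/\eps=k+\kappa w_\eps'+O(\eps|w_\eps'|^2)$, an integration by parts gives
\begin{equation}\label{Fdiff}
\frac{F_\eps(z)-F_0(z)}{\eps}=\big[\kappa w_\eps\big]_z^{x_+}+\int_z^{x_+}\Big(k-\kappa'w_\eps+O(\eps|w_\eps'|^2)\Big)dx ,
\end{equation}
provided that no Skiba point lies between $z$ and $x_+$.

\emph{Step 2: the well.} As in \cite{KL2}, we start from the formula
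\[
\EE_{x_+}\tau=\frac1\eps\int_{x_-}^{x_+}\int_z^\infty e^{(F_\eps(z)-F_\eps(x))/\eps}dx\,dz .
\]
On the region of integration, $F_0(z)-F_0(x)$ has its only maximum at $(x_*,x_+)$. By the convergence of $F_\eps$ and the growth condition, the complement of any neighbourhood of this point contributes an exponentially small fraction. By \eqref{Fdiff}, $(F_\eps-F_0)/\eps$ converges uniformly near $x_+$ to a continuous function vanishing at $x_+$. Therefore
\begin{equation}\label{split}
\EE_{x_+}\tau\sim\frac{Z_\eps}{\eps}\int_{x_*-\delta}^{x_*+\delta}e^{F_\eps(z)/\eps}dz\qquad\text{for every small }\delta>0 .
\end{equation}

\emph{Step 3: a Skiba point.} By \eqref{hjb} and Lemma \ref{bounded}, the function $\psi=\eps w_\eps'$ satisfies
\[
\eps\psi'=-\big[H(x,V_0'+\psi)-H(x,V_0')\big]+O(\eps)=-\mu\psi+O(\psi^2+\eps)
\]
on $(x_*,x_*+\delta]$, where $\mu\ge c$. By the mean value theorem, $|\psi|\le C/L$ at some point of $(x_*,x_*+L\eps)$. Fix $L$ large. From that point on $|\psi|$ stays small and $\eps|\psi|'\le-\frac c2|\psi|+C\eps$. The same argument applies leftwards from $x_*$. As $\psi$ is bounded, we obtain, for some $\gamma>0$,
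\begin{equation}\label{psi}
|\eps w_\eps'|\le C(\eps+e_\gamma)\qquad\text{for }0<|x-x_*|\le\delta .
\end{equation}
Integrate \eqref{psi} from $x_*+\eps\xi$ to $x_*\pm\delta'$, let $\eps\to0$ and then $\delta'\to0$. This yields \eqref{match}, so Lemma \ref{layer} applies.

Fix $t_0>0$ and put $z_\eps=x_*+\eps t_0$. By \eqref{Fdiff}, \eqref{psi} and \eqref{match},
\[
\frac{F_\eps(z_\eps)-F_0(x_*)}\eps=J-\beta t_0+O(e^{-\gamma t_0})+o(1).
\]
By Lemma \ref{layer} and \eqref{harm},
\[
\frac1\eps\int_{x_*-\delta}^{x_*+\delta}e^{(F_\eps(z)-F_\eps(z_\eps))/\eps}dz\longrightarrow\int_\RR\frac{\Pi'(t)}{\Pi'(t_0)}dt=\frac1{|\Pi'(t_0)|}.
\]
The convergence is dominated, because \eqref{psi} gives $\mu_\eps\sgn(x-x_*)\ge c$ for $L'\eps\le|x-x_*|\le\delta$, with $L'$ large. Insert both relations in \eqref{split} and let $t_0\to\infty$. Lemma \ref{tail} gives (i).

\emph{Step 4: a repeller.} Now $\Sigma=\emptyset$, $\mu$ is locally Lipschitz, and $\rho V_1(x_*\pm)=\cA V_0(x_*\pm)$. Put
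\[
\omega_\eps(\xi)=\kappa(x_*)\big(w_\eps(x_*+\sqrt\eps\,\xi)-V_1(x_*+)\big).
\]
By Step 1, $\omega_\eps$ and $\omega_\eps'$ are bounded for $|\xi|\le\delta/\sqrt\eps$, and $\tilde\mu_\eps=\mu+\frac12\kappa\eps w_\eps'+O(\eps)$. Moreover $\kappa(x_*)(V_0''(x_*+)-V_0''(x_*-))=\lambda_+-\lambda_-$. So \eqref{weq} shows that $\omega_\eps$ is precompact in $C^1_{\rm loc}$ and that every limit solves \eqref{omega}.

The difference of two solutions solves $v''+a(\xi)v'=\rho v$ with $|a|\le C(1+|\xi|)$. For large $M_1$, the function $M_1+\log(1+\xi^2)$ is an unbounded positive supersolution, so a bounded $v$ vanishes. Thus $\omega$ exists and is unique, and $\omega_\eps\to\omega$ locally uniformly.

Next let $z_\eps\to x_*$ with $\xi_\eps=(z_\eps-x_*)/\sqrt\eps\to\pm\infty$. Since $\tilde\mu_\eps=\mu+O(\sqrt\eps)$, Gronwall's lemma shows that $Y_t-\phi_t(z_\eps)$ is of order $\sqrt\eps$ in probability on $[0,t_0]$. With probability tending to one, $Y$ therefore stays close to $x_*$ and on the same side of it. The argument for \eqref{FK} gives $w_\eps(z_\eps)\to V_1(x_*\pm)$. As $\xi_\eps$ may diverge arbitrarily slowly, the limit of $\omega_\eps(\xi_\eps)$ equals $\omega(\pm\infty)$.

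We conclude that $\omega_\eps(\xi_\eps)-\omega(\xi_\eps)\to0$ along every sequence $z_\eps\to x_*$. By \eqref{Fdiff} and bounded convergence,
\[
\lim_{\delta\to0}\limsup_{\eps\to0}\sup_{|z-x_*|\le\delta}\Big|\frac{F_\eps(z)-F_0(z)}\eps-J+\omega\Big(\frac{z-x_*}{\sqrt\eps}\Big)\Big|=0 .
\]
Together with \eqref{split}, this proves (ii). \qed

\subsection{Application to the shallow lake problem}

We use three known facts, valid for small $\sigma$.
\begin{itemize}
\item $V_\sigma$ is a classical solution of its HJB equation, and the feedback $-1/V_\sigma'$ is optimal \cite[Proposition 4.2 and Theorem 3]{KL2}.
\item $V_\sigma$ converges locally uniformly to the noiseless value function; see \cite[Corollary 2.2]{KL1} and \cite[Theorems 1 and 2]{KL2}.
\item $V_\sigma'\le-C_1<0$, with $C_1$ independent of $\sigma$ \cite[Propositions 2(iii) and 3(ii)]{KL1}.
\end{itemize}
The function $\tilde V(y)=V_\sigma(e^y)$ solves \eqref{hjb} with $\eps=\sigma^2/2$, $k=-1$, $\mathcal P=(-\infty,0)$ and
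\begin{equation}\label{lakeH}
H(y,p)=a(y)p-\ln(-p)+y-1-ce^{2y},\qquad a(y)=e^{-y}r(e^y)-b .
\end{equation}
The following bound was obtained in \cite{KL2} when $a<0$.

\begin{lemma}\label{lip}
$\tilde V'$ is locally bounded, uniformly in small $\sigma$.
\end{lemma}

\begin{proof}
Put $q=-1/\tilde V'>0$. We bound $q(y_0)$ from below for $y_0$ in a compact interval, and work on that interval enlarged by $1$. As $\tilde V$ is uniformly bounded there, we have $\int dy/q\le C_0$ and
\[
\eps q'=q\big[a-\eps+q\ln(1/q)+\vartheta q\big],\qquad|\vartheta|\le C_2 .
\]
Let $L\ge1$ be a Lipschitz constant of $a$. Choose $\delta<1$ with $\ln(1/(2\delta))>C_2+L$, and then $\eta<\delta$ with $\ln(\delta/\eta)>C_0$. Suppose that $q(y_0)<\eta$.

Assume first that $a(y_0)-\eps\ge-\eta$, and let $\bar q(y)=\eta+y_0-y$ on $[y_0-\delta,y_0]$. On this interval $a-\eps\ge-L\bar q$, so $q'>0$ wherever $q=\bar q$. But $q'\le-1$ at the contact point nearest to $y_0$, if there is one. Hence $q<\bar q$ throughout, and $\int dy/q\ge\ln(\delta/\eta)>C_0$, a contradiction.

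So $a(y_0)-\eps<-\eta$, and $a-\eps\le-\eta/2$ on $[y_0,y_0+\eta/(2L)]$. If $q(y_0)$ is below a threshold depending only on $\eta$ and $C_2$, then $q$ decreases on this interval. In that case $C_0\ge\eta/(2Lq(y_0))$, which is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Lemma \ref{lip} and the inequality $\tilde V'\le-C_1e^y$ complete Assumption \ref{A1}. We have $\mu(y)=e^{-y}g_0(e^y)$ and $\mu_\eps(y)\le(C_1^{-1}+r(\infty))e^{-y}-b$, which give Assumption \ref{A2}. Also $F_0''(\ln x_+)=-g_0'(x_+)$ and $F_0(\ln x_*)=\int_{x_*}^{x_+}g_0\,x^{-2}dx$. Finally $p^-/p^+=\nu$, so by \eqref{lakeH} the function $\Gamma(q)$ equals $\ln(1+(\nu-1)q)$ plus a linear term. That term is fixed by $\Gamma(1)=0$.
\end{proof}

\section{The Eyring--Kramers Law in several dimensions}

Assumptions \ref{A1} and \ref{A3} are now in force. There is no explicit formula for $\EE_x\tau$. Instead we compute, at distance
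\[
\ell=\eps^{3/4}
\]
from $\Sigma$, both the probability of crossing the layer and a quasi-stationary density of the dynamics outside it. Green's formula then combines the two.

We shall use the converse Lyapunov theorem \cite{Wi} in the following form. Let $g$ be a smooth field on an open set $\cO$ whose forward orbits stay in $\cO$ and converge to a linearly stable zero $x_0$. Then there is a smooth proper function $\Lambda:\cO\to[0,\infty)$, positive off $x_0$ and equal near $x_0$ to a positive definite quadratic form in $x-x_0$, such that
\begin{equation}\label{lyap}
g\cdot\nabla\Lambda\le-c\Lambda,\qquad|\nabla\Lambda|^2\le C\Lambda\qquad\text{on compact subsets of }\cO .
\end{equation}
The form near $x_0$ is obtained by gluing in a Lyapunov function of the linearisation.

\subsection{Proof of Lemma \ref{Qreg}}

Write $\mathcal H[\Phi]=|\nabla\Phi|^2+\bar\mu\cdot\nabla\Phi$. For any smooth $\Phi$,
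\begin{equation}\label{calib}
\tfrac14|\dot z-\bar\mu|^2\ge\nabla\Phi\cdot\dot z-\mathcal H[\Phi],\quad\text{with equality if and only if }\dot z=\bar\mu+2\nabla\Phi .
\end{equation}
The function $Q$ is locally Lipschitz, and $\mathcal H[Q]=0$ wherever it is differentiable. Taking for $\Phi$ a small multiple of $|x|$ near infinity, or of a Lyapunov function near $x_+$, shows that $Q$ is proper and is positive off $x_+$. In particular $\Sigma_*$ is compact and nonempty.

The Cauchy problem $\mathcal H[\Psi]=0$, with $\Psi=0$ and $\nabla\Psi=-\beta n$ on $\Sigma$, is non-characteristic, because $(\bar\mu+2\nabla\Psi)\cdot n=-\beta$. It has a smooth solution near any compact part of $\Sigma$, positive on the side of $D_-$. Apply \eqref{calib} to a path after its last visit to $\Sigma$. We find that $Q>Q_*$ in $D_-$, and that $Q\ge Q_*+\Psi$ in $D_-$ near $\Sigma_*$. Equality holds along the characteristics of $\Psi$ issuing from $\Sigma_*$. Since $\overline{D_+}$ lies in the basin of $x_+$ for $\bar\mu$, so does $\{Q\le Q_*+\delta\}$ for small $\delta$.

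We now use the regularity theory of Day and Darden \cite{DD}. On a compact sublevel set of $Q$ inside the basin of the linearly stable point $x_+$, it gives the following. The function $Q$ is smooth near $x_+$, with positive definite Hessian. Each point is the endpoint $z(0)$ of a minimising path defined on $(-\infty,0]$, with $z(-\infty)=x_+$. For each such path and each $t<0$, $Q$ is smooth near $z(t)$ and $\dot z=\bar\mu+2\nabla Q$.

A minimising path to $y\in\Sigma_*$ remains minimising when it is prolonged by a short piece of the characteristic of $\Psi$. So $Q$ is smooth near the whole path, including $y$, and $\nabla Q(y)=-\beta n$. The identity $\hat\mu\cdot\nabla Q=-|\nabla Q|^2$ shows that $x_+$ is linearly stable for $\hat\mu$. Let $\cO_*$ be its basin within the open set where $Q$ is smooth.

Finally, put $S=\nabla^2Q(x_+)$ and $A=D\bar\mu(x_+)$. Expanding $\mathcal H[Q]=0$ to second order gives $2S^2+SA+A^{\mathsf T}S=0$, hence $\operatorname{tr}(A+S)=0$. The integrand in \eqref{R} thus vanishes at $x_+$. The integral and its derivatives converge because $\hat\phi_t$ contracts exponentially. \qed

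\subsection{Estimates for the optimal process}

\begin{lemma}\label{drift}
On each compact set there is $\gamma>0$ such that:
\begin{enumerate}[(i)]
\item $|\mu_\eps-\mu|\le C(\eps+e_\gamma)$ off $\Sigma$;
\item $\mu_\eps-\mu-\eps\mu_1=O(\eps^2)$ in $C^1$ on $\{s\ge\ell/4\}$;
\item there are $\delta_\eps\to0$ such that, for $y\in\Sigma$ and $|x-y|\le2\eps^{2/3}$,
\[
\big|\cL s(x)-\beta_y(s(x)/\eps)\big|\le C\eps^{2/3}+\delta_\eps e_{\gamma/2}(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On $\overline{D_\pm}$ choose $\hat V=V_0+\eps V_1+\eps^2V_2+\eps^3V_3$ with $\cN[\hat V]=O(\eps^4)$. This amounts to solving equations $\mu\cdot\nabla V_i-\rho V_i=-f_i$ with smooth $f_i$, which is done as in \eqref{V1}. By Lemma \ref{bounded}, $|V_\eps-\hat V|\le A\eps$ on $\overline\Omega$ for some constant $A$. Put $\varphi=M_1\eps^4+\eta\zeta+A\eps e_\gamma$. Near $\Sigma$, the last term contributes at most
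\[
A\gamma\,e_\gamma\big(\gamma+CA\gamma+C\eps-|\mu\cdot\nabla s|\big)
\]
to $\pm\cN[\hat V\pm\varphi]$. By \eqref{away} this is negative for small $\gamma$. Elsewhere its contribution is exponentially small. With \eqref{zeta} and $M_1$ large, we get $\pm\cN[\hat V\pm\varphi]\le0$. Comparison in $\Omega\cap D_+$ and in $\Omega\cap D_-$ gives
\begin{equation}\label{outer}
|V_\eps-\hat V|\le C(\eps^4+\eps e_\gamma)\qquad\text{for }|x|\le M .
\end{equation}
After rescaling by $\eps$, $\nabla V_\eps$ is uniformly H\"older continuous, by \eqref{hjb}. Where $|s|\ge2\eps$ we can thus apply Schauder estimates, on balls of radius $\eps$, to the linear equation for $V_\eps-\hat V$. Its derivatives of order $i\le2$ are at most $C\eps^{-i}(\eps^4+\eps e_\gamma)$. This proves (ii), and also (i), which is trivial for $|s|\le2\eps$.

By \eqref{outer}, condition \eqref{match} holds for every convergent sequence in $\Sigma$. Lemma \ref{layer} and compactness show that the left side in (iii) tends to zero uniformly on $\{|s|\le L\eps\}$, for each $L$. By (i) and the exponential convergence of $\beta_y(t)$ as $t\to\pm\infty$, it is also at most $C(\eps^{2/3}+e_\gamma)$, after decreasing $\gamma$. The two bounds together give (iii).
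\end{proof}

\begin{lemma}\label{collar}
Let $x$ lie in a fixed compact set and let $|s(x)|<h\le\varrho\le\delta_0$, with $\delta_0$ small. Let $\tau'$ be the exit time of $X$ from $\{x':|s(x')|<h,\ |x'-x|<\varrho\}$. Then $\EE_x\tau'\le C$ and
\[
\PP_x(|X_{\tau'}-x|=\varrho)\le Ce^{(Ch-c\varrho)/\eps},\qquad\PP_x(X\text{ hits }\Sigma\text{ before }\tau')\le Ce^{-c|s(x)|/\eps}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{drift}(i) there are $M_1,L$ such that $|\cL s|\le M_1-1$, and $\sgn(s)\cL s\ge c$ for $L\eps\le|s|\le\delta_0$. Let $\psi$ be smooth, even and convex, equal to $\cosh(M_1t)$ for $|t|\le L$ and affine for $t\ge L+1$. Then
\[
\cL[\psi(s/\eps)]=\eps^{-1}(\psi''+\psi'\cL s)\ge c/\eps ,
\]
which bounds $\EE_x\tau'$. For a vector $e$ with $|e|\le1$, let $\varphi(x')=\exp\{\eta\,e\cdot(x'-x)/\eps-\theta\psi(s(x')/\eps)\}$. Then $\eps\cL\varphi/\varphi\le C\eta-c\theta+C(\theta+\eta)^2\le0$ if $\theta$ and $\eta/\theta$ are small. Optional stopping with $e=\pm e_1,\dots,\pm e_d$ gives the first probability bound, and with $e=0$ the second.
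\end{proof}

\begin{lemma}\label{level}
Let $g,\cO,x_0$ be as in \eqref{lyap}, and let $g_\eps$ be smooth fields with $g_\eps=g+O(\eps)$ locally uniformly. For every compact $K\subset\cO$ there is a compact $K'\subset\cO$ with the following property. If $\varphi\ge0$ solves $\eps\Delta\varphi+g_\eps\cdot\nabla\varphi+a\varphi=-a_0$ and $\|a\|=O(\eps)$, then
\[
\sup_K|\varphi-\varphi(x_0)|\le C|\log\eps|\big(\|a\|\varphi(x_0)+\|a_0\|\big)+e^{-c/\eps}\|\varphi\|,
\]
where the norms are suprema over $K'$.
\end{lemma}

\begin{proof}
We may take $K=\{\Lambda\le l\}$ and $K'=\{\Lambda\le l+1\}$. Put $\mathcal G=\eps\Delta+g_\eps\cdot\nabla$ and $\cB=\{\Lambda\le M_1\eps\}$. For $M_1$ large and $\theta$ small, \eqref{lyap} gives $\mathcal G\Lambda\le-c\Lambda$ and $\mathcal Ge^{\theta\Lambda/\eps}\le0$ on $K'\setminus\cB$. Let $\tau'$ be the time at which the diffusion generated by $\mathcal G$ hits $\cB\cup\partial K'$. For starting points in $K$ we obtain
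\begin{equation}\label{fall}
\EE e^{c\tau'}\le C/\eps,\qquad\PP(\partial K'\text{ is hit before }\cB)\le e^{-\theta/\eps}.
\end{equation}
By Jensen's inequality, $\EE\int_0^{\tau'}e^{\|a\|t}dt\le C|\log\eps|$ and $\EE e^{2\|a\|\tau'}\le2$. The Feynman--Kac formula now shows that every value of $\varphi$ on $K$ lies within
\[
\mathcal E=C|\log\eps|\big(\|a\|\sup\nolimits_K\varphi+\|a_0\|\big)+e^{-c/\eps}\|\varphi\|
\]
of the interval $\varphi(\cB)$. Thus $\osc_K\varphi\le\osc_\cB\varphi+2\mathcal E$.

After rescaling by $\sqrt\eps$, the operator $\mathcal G$ has bounded coefficients on $\{\Lambda\le4M_1\eps\}$. The interior oscillation estimate gives $\osc_\cB\varphi\le\vartheta\osc_K\varphi+C\mathcal E$, with $\vartheta<1$ independent of $\eps$. Hence $\osc_K\varphi\le C\mathcal E$. Since $\|a\||\log\eps|\to0$, we may replace $\sup_K\varphi$ by $\varphi(x_0)$.
\end{proof}

By Assumption \ref{A3}(iii), $X$ is positive recurrent. So $T(x)=\EE_x\tau$ is finite and solves $\cL T=-1$ off $B$. We put
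\[
T_+=T(x_+),\qquad v=1-T/T_+ .
\]

\begin{propos}\label{v}
We have $T_+\ge e^{c/\eps}$, and $|v-\mathbf 1_{D_-}|\le Ce^{-c|s|/\eps}$ on compact sets. For $x=y+sn(y)$, with $y$ in a compact part of $\Sigma$ and $\ell\le s\le\ell+\eps$, we have uniformly
\begin{equation}\label{vas}
v(x)\sim\Theta(y)e^{-\beta(y)s/\eps},\qquad\eps\nabla v(x)=-\big(\beta(y)n(y)+o(1)\big)v(x).
\end{equation}
\end{propos}

\begin{proof}
Take $\Lambda$ and $K'$ as in the previous proof, for the field $\mu$ on $D_+$. Then $\cL e^{\theta\Lambda/\eps}\le C$ on all of $K'$, and Dynkin's formula gives $T_+\ge e^{c/\eps}$.

Let $T^*=\max_{|x|\le M_0}T$. Since $\cL|x|\le-c_0/2$ for $|x|\ge M_0$, we have $T\le T^*+C$ on compact sets; in particular $T^*$ is exponentially large. Lemma \ref{level} gives $|T-T_+|\le e^{-c/\eps}T^*$ on compact subsets of $D_+$. The bounds \eqref{fall} for the basin $D_-$ give $T\le e^{-c/\eps}T^*$ on compact subsets of $D_-$.

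Apply Lemma \ref{collar} with fixed $h\ll\varrho$. It extends the inequality $T\le T_++e^{-c/\eps}T^*$ across $\Sigma$. Hence $T^*\le2T_+$, and $v$ is locally bounded. The same lemma and the identity
\begin{equation}\label{dyn}
v(x)=\EE_xv(X_{\tau'})-\EE_x\tau'/T_+
\end{equation}
then give the bound on $v-\mathbf 1_{D_-}$.

Now let $\ell/2\le s(x)\le2\ell$. Use Lemma \ref{collar} with $\varrho=\eps^{2/3}$ and $h=N\ell$, where $N$ is a large constant. A lateral exit has probability at most $Ce^{-c\eps^{-1/3}}$. On the face $s=h$ we have $|v|\le Ce^{-cN\eps^{-1/4}}$, and on the face $s=-h$ we have $v=1+o(1)$. So \eqref{dyn} gives
\[
v(x)=(1+o(1))\,\PP_x(s(X_{\tau'})=-h)+o(e^{-2\beta\ell/\eps}).
\]
Let $\iota(t)=C\eps^{2/3}+\delta_\eps e^{-\gamma|t|/2}$ be the error in Lemma \ref{drift}(iii). Its integral over $|t|\le h/\eps$ tends to zero. Let $\Pi_\pm$ solve
\[
\Pi_\pm''+(\beta_y\mp\iota)\Pi_\pm'=0,\qquad\Pi_\pm(-h/\eps)=1,\quad\Pi_\pm(h/\eps)=0 .
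\]
By \eqref{harm}, $\Pi_\pm'=(1+o(1))\Pi'$ uniformly, so $\Pi_\pm(t)=(1+o(1))(\Pi(t)-\Pi(h/\eps))$. As $\Pi_\pm'<0$, we have $\pm\cL[\Pi_\pm(s/\eps)]\le0$ up to time $\tau'$. The probability above thus lies between $\Pi_-(s/\eps)-Ce^{-c\eps^{-1/3}}$ and $\Pi_+(s/\eps)$. Lemma \ref{tail} gives the first relation in \eqref{vas}, for all $\ell/2\le s\le2\ell$.

Consequently, if $\ell\le s(x)\le\ell+\eps$, then $v(x+\eps\xi)/v(x)-e^{-\beta\xi\cdot n}\to0$ uniformly for $|\xi|\le1$. The quotient solves an elliptic equation with bounded coefficients and right side $\eps/(T_+v(x))\to0$. It is therefore bounded in $C^{1,\alpha}$ near $0$, and the gradients converge as well.
\end{proof}

\subsection{The density outside the layer}

Let $D'$ be an open sublevel set of a Lyapunov function $\Lambda$ for $\bar\mu$, large enough to contain $\{Q\le Q_*\}$. Fix a smooth function $\chi_1$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. We remove the layer from the drift by setting
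\[
\bar\mu_\eps=\bar\mu+\eps\bar\mu_1+\chi_1(4s/\ell-1)\,(\mu_\eps-\mu-\eps\mu_1),\qquad\bar\cL=\eps\Delta+\bar\mu_\eps\cdot\nabla .
\]
Then $\bar\cL=\cL$ where $s\ge\ell/2$. By Lemma \ref{drift}(ii),
\begin{equation}\label{barmu}
\bar\mu_\eps=\bar\mu+\eps\bar\mu_1+O(\eps^2),\qquad\dv\bar\mu_\eps=\dv\bar\mu+O(\eps)\qquad\text{on }D' .
\end{equation}
Let $m>0$ be the principal Dirichlet eigenfunction of the adjoint operator in $D'$, so that $\bar\cL^*m=-\lambda_\eps m$, normalised by $\int m=1$. In this section $Z_\eps=(2\pi\eps)^{d/2}(\det\nabla^2Q(x_+))^{-1/2}$.

\begin{propos}\label{m}
We have $0<\lambda_\eps\le e^{-(Q_*+c)/\eps}$, and $m\le e^{-(Q-o(1))/\eps}$ locally uniformly in $D'$. Uniformly on a neighbourhood of $\Sigma_*$,
\[
m\sim Z_\eps^{-1}Re^{-Q/\eps}.
\]
\end{propos}

\begin{proof}
First, $\lambda_\eps\le C$, by comparison with the ball of radius $\sqrt\eps$ about $x_+$ and rescaling. Fix $\delta>0$. By \eqref{lyap}, $\mathcal H[\theta_0\Lambda]<0$ on $\overline{D'}\setminus\{x_+\}$ for small $\theta_0$. Mollify $(1-\theta)Q+\theta\theta_0\Lambda$, with $\theta$ small. Since $\mathcal H$ is convex in the gradient, we obtain a smooth $\Phi$ such that $|\Phi-Q|\le\delta$ on $\overline{D'}$, and $\mathcal H[\Phi]\le-c$ where $Q\ge\delta$.

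The function $\varphi=e^{\Phi/\eps}$ satisfies $(\bar\cL+\lambda_\eps)\varphi=(\mathcal H[\Phi]/\eps+O(1))\varphi$. This is at most $-\varphi$ where $Q\ge\delta$, and at most $C\eps^{-1}e^{2\delta/\eps}$ elsewhere. Green's formula reads
\[
\int m(\bar\cL+\lambda_\eps)\varphi=\int_{\partial D'}\varphi\,\eps|\nabla m|\,dS,
\]
and the same formula with $\varphi=1$ shows that $\int_{\partial D'}\eps|\nabla m|\,dS=\lambda_\eps$. Hence
\begin{equation}\label{ld}
\int me^{\Phi/\eps}+\lambda_\eps\min_{\partial D'}e^{\Phi/\eps}\le C\eps^{-1}e^{2\delta/\eps}.
\end{equation}
As $\delta$ is arbitrary and $\min_{\partial D'}Q>Q_*$, the bound on $\lambda_\eps$ follows. Harnack's inequality on balls of radius $\eps$ turns \eqref{ld} into the pointwise bound on $m$.

The function $Q$ decreases along $\hat\phi_t$, so we may shrink $\cO_*$ to lie in $D'$. On $\cO_*$ write $m=Z_\eps^{-1}\psi Re^{-Q/\eps}$. By \eqref{barmu} and $\mathcal H[Q]=0$,
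\[
\eps\Delta(\psi R)-(\bar\mu_\eps+2\nabla Q)\cdot\nabla(\psi R)=\big(\dv\bar\mu+\Delta Q-\bar\mu_1\cdot\nabla Q+O(\eps)\big)\psi R .
\]
By \eqref{R}, $\hat\mu\cdot\nabla\log R=\dv\bar\mu+\Delta Q-\bar\mu_1\cdot\nabla Q$. Therefore
\[
\eps\Delta\psi+(\hat\mu+O(\eps))\cdot\nabla\psi+O(\eps)\psi=0,\qquad0<\psi\le e^{o(1)/\eps},
\]
locally uniformly. Lemma \ref{level} gives $\psi=(1+o(1))\psi(x_+)+o(1)$ on compact subsets of $\cO_*$. By \eqref{ld}, the mass of $m$ concentrates at $x_+$. Laplace's method and $R(x_+)=1$ then force $\psi(x_+)\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

Let $\chi_2\in C_c^\infty(D')$ equal $1$ near $\{Q\le Q_*\}$, and put $\chi=\chi_1((s-\ell)/\eps)\,\chi_2$. Take $\Sigma_0$ so small that, near its closure, $\chi_2=1$ and the equivalent of Proposition \ref{m} holds. On the support of $\chi$ we have $\bar\cL=\cL$ and $\cL v=1/T_+$. The identity $\int m\bar\cL(\chi v)=-\lambda_\eps\int m\chi v$ becomes
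\begin{equation}\label{green}
\frac1{T_+}\int m\chi=-\int m\big(v\,\cL\chi+2\eps\nabla v\cdot\nabla\chi\big)+O(\lambda_\eps),
\end{equation}
and $\int m\chi\to1$.

Interior estimates give $|\nabla v|\le C/\eps$, so the bracket in \eqref{green} is $O(1/\eps)$. Consider the strip of points $x=y+sn(y)$ with $y\in\Sigma_0$, $s=\ell+\eps t$ and $0\le t\le1$. Outside this strip the bracket is supported where $Q\ge Q_*+c$. That part of the integral, like $\lambda_\eps$, is $O(e^{-(Q_*+c')/\eps})$ for some $c'>0$.

In the strip $\cL s=\beta(y)+o(1)$, and \eqref{vas} gives
\begin{equation}\label{brack}
v\,\cL\chi+2\eps\nabla v\cdot\nabla\chi=\frac v\eps\big(\chi_1''(t)-\beta(y)\chi_1'(t)+o(1)\big).
\end{equation}
Since $s^2/\eps\to0$, Propositions \ref{v} and \ref{m} give
\begin{equation}\label{mv}
m(x)v(x)\sim Z_\eps^{-1}\Theta(y)R(y)\,e^{-Q(y)/\eps}\exp\Big\{-\frac s\eps\big(\partial_nQ(y)+\beta(y)\big)\Big\}.
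\end{equation}

It remains to remove the last factor. The equation $\mathcal H[Q]=0$ reads
\[
\partial_nQ\,(\partial_nQ+\beta)=-|\nabla_\Sigma Q|^2-\bar\mu\cdot\nabla_\Sigma Q ,
\]
and $\partial_nQ$ is close to $-\beta$ on $\Sigma_0$. As $Q-Q_*$ is smooth and nonnegative on a neighbourhood of $\overline{\Sigma_0}$ in $\Sigma$, we have $|\nabla_\Sigma Q|\le C\sqrt{Q-Q_*}$. The last exponent in \eqref{mv} is therefore $O(\eps^{-1/4}\sqrt{Q(y)-Q_*})$. Where $Q-Q_*\le\eps^{3/4}$, this is $O(\eps^{1/8})$. The rest of $\Sigma_0$ contributes at most $CZ_\eps^{-1}e^{-Q_*/\eps}e^{-\eps^{-1/4}/2}$, with or without that factor. All these errors are negligible, because
\[
\int_{\Sigma_0}e^{-Q/\eps}dS\ge c\,\eps^{(d-1)/2}e^{-Q_*/\eps}.
\]

In the strip $dx=(1+o(1))\,\eps\,dt\,dS(y)$, and $\int_0^1(\chi_1''-\beta\chi_1')\,dt=-\beta$. Inserting \eqref{brack} and \eqref{mv} in \eqref{green}, we obtain
\[
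\frac1{T_+}\sim Z_\eps^{-1}\int_{\Sigma_0}\beta\,\Theta\,R\,e^{-Q/\eps}dS .
\]
By Proposition \ref{v}, $T\sim T_+$ on compact subsets of $D_+$. This proves \eqref{main}, and the second formula of the theorem follows by Laplace's method on $\Sigma$. \qed

\end{document}
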